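# The Bayes Risk of a Structured Multiarmed Bandit With Arbitrary Slopes

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the structured bandit of Mersereau, Rusmevichientong, and Tsitsiklis, all mean rewards are known affine functions of one random parameter. Their greedy policy has Bayes risk $O(\log T)$, provided that the slopes stay away from zero and the noise has exponential tails. We drop the first condition, weaken the second to finite variance, and determine the worst-case Bayes risk up to constant factors. For $m\ge3$ arms with bounded intercepts, whose slopes differ in magnitude by a factor of at most $\kappa\le\infty$, it is of order $\kappa\log\big(1+\min\{\sqrt m\,T^{1/4},T^{1/3}\}/\kappa\big)$. Over long horizons this is $\kappa\log T$, whereas their greedy policy can incur $\kappa^2\log T$. With no restriction on $\kappa$ or $m$, it is $T^{1/3}$. Our policy needs neither the prior nor the horizon. For a parameter of fixed dimension $d\ge2$, we show that the corresponding rate is $\min\{mT^{1/4},\sqrt T\}$.**

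***Index Terms*—Bayes risk, linear bandits, structured bandits.**

## I. Introduction

When the arms of a bandit share an unknown parameter, a reward from one arm carries information about all of them. Mersereau, Rusmevichientong, and Tsitsiklis [1] showed that this can make deliberate exploration unnecessary. In their model, arm $\ell$ played in period $t$ yields

$$X_\ell^t=\mu_\ell(Z)+E_\ell^t,\qquad \mu_\ell(z)=\eta_\ell+u_\ell z. \tag{1}$$

The intercepts $\eta_\ell$ and slopes $u_\ell$ are known, and the scalar $Z$ is drawn from a prior. The errors are mutually independent and independent of $Z$, with a distribution that may depend on $\ell$ but not on $t$.

A policy $\Psi$ uses past observations to choose an arm $J_t$ in each period. Let $g(z)=\max_\ell\mu_\ell(z)$, and call $\Delta_\ell(z)=g(z)-\mu_\ell(z)$ the *gap* of arm $\ell$. Our performance measures are

$$\mathrm{Regret}(z,T,\Psi)=\sum_{t=1}^T\mathsf E[\Delta_{J_t}(z)\mid Z=z],\qquad \mathrm{Risk}(T,\Psi)=\mathsf E[\mathrm{Regret}(Z,T,\Psi)].$$

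Theorem 3.2 of [1] bounds the risk of a greedy policy by $d_1\mathsf E|Z|+d_2\ln T$, for any number of arms. It assumes a bounded prior density, exponential error tails, and $0<\underline u\le|u_\ell|\le\overline u$. The constants depend on $\underline u$, and zero slopes are explicitly excluded.

The restriction matters in applications. In the pricing example of [1], the slope is proportional to the square of the price, and withdrawing the product has slope zero. We therefore ask how the best attainable risk depends on $\overline u/\underline u$, and what can be guaranteed when this ratio is unbounded.

### A. Related Literature

The closest extension of [1] is the global bandit model of Atan, Tekin, and van der Schaar [2], [3]. It allows nonlinear mean rewards and retains a logarithmic risk bound in the Lipschitz case, but requires every reward function to have a Hölder continuous inverse. Lattimore and Munos [4] allow uninformative arms and study when the regret at a fixed parameter is bounded. Failures of greedy policies are analyzed in [5] and [6].

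A second line of work gives polylogarithmic risk for a fixed finite set of arms. Lai [7] obtains the order $\log^2T$ for unstructured problems. Rusmevichientong and Tsitsiklis [8] and Atsidakou *et al.* [9] give bounds of this kind for linear bandits. Their coefficients depend on the distribution of the gaps and are not uniform over sets of arms.

The bounds known to us that are uniform over sets of arms grow at least as fast as $\sqrt T$; see [8], [10], and the recent refinement [11]. That order is necessary on the unit sphere in dimension two or more [8]. We show that, when the prior density is bounded, the exponent drops to $1/3$ for a scalar parameter and to $1/4$ for a fixed number of arms.

We borrow several ideas. Inequality (5), and its integration against the increments of the optimal slope, come from [1]. Medians of means were used for bandits in [12]. Our selection rule is related to optimism [7], and the value of suboptimal but informative arms is emphasized in [13]. Lower bounds that charge regret for information appear in [8] and [14]. Appendix B adapts phased elimination [15], [16, Ch. 22], using barycentric spanners [17].

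### B. Contributions and Organization

Section II treats a scalar parameter. Theorem 2.1 gives a risk bound for arbitrary slopes and finite-variance errors. Theorem 2.2 shows that this bound has the right joint dependence on the horizon, the number of arms, the smallest slope, and the cost of the steepest arm. Proposition 2.3 shows that the greedy policy of [1] does not attain it. Section III determines the worst-case rate for a vector parameter, and Section IV lists open questions.

## II. Scalar Uncertainty With Arbitrary Slopes

Fix $m\in\{3,4,\ldots,\infty\}$, $\kappa\in[1,\infty]$, and $D\in[1,\infty)$.

*Assumption 2.1:*

a) The errors have mean zero and variance at most one.

b) There are at most $m$ arms, and $1/\kappa\le|u_\ell|\le1$ for all $\ell$. Some arm $\ell_0$, called the *probe*, has $|u_{\ell_0}|=1$ and $\Delta_{\ell_0}(0)\le D$.

c) We have $\mathsf E|Z|<\infty$, and $Z$ has a density $p_Z\le A$. If $m<\infty$, then also $|z|p_Z(z)\le A$ for all $z$.

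If there are infinitely many arms, we take the pairs $(\eta_\ell,u_\ell)$ to form a compact set. The unit bounds in (a) and (b) are normalizations, obtained by rescaling the rewards and $Z$. The choices $m=\infty$ and $\kappa=\infty$ are always permitted. In particular, taking $m=\infty$ covers every prior with finite mean allowed in [1, Theorem 3.2].

Define

$$\Lambda(T)=\min\left\{T^{1/2},\ (DT)^{1/3},\ (Dm)^{1/2}T^{1/4}\right\},\qquad \Phi(T)=\kappa\ln\left(1+\frac{\Lambda(T)}{\kappa}\right),$$

with $\Phi=\Lambda$ when $\kappa=\infty$. For $B\ge1$, let

$$\delta_B=\min\left\{1,\sqrt{D/B},\,Dm/B\right\},\qquad L(B)=\frac{B^2}{\delta_B^2}=\max\left\{B^2,\frac{B^3}{D},\frac{B^4}{D^2m^2}\right\}.$$

These definitions give

$$L(\Lambda(T))=T,\qquad x^2L(B)\le L(xB)\le x^4L(B)\quad(x\ge1). \tag{2}$$

Let $a(y)$ be a best arm for the parameter value $y$, with ties broken toward the largest slope. Its slope $v(y)=u_{a(y)}$ is the right derivative of the convex function $g$, and is therefore nondecreasing. Our policy uses two operations.

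*Measurement.* To measure arm $\ell$ at resolution $\delta$, play it for 11 blocks of $\lceil(u_\ell\delta)^{-2}\rceil$ periods. Average $(X_\ell^t-\eta_\ell)/u_\ell$ within each block, and return the median of the averages. If $u_\ell=0$, play the arm until interrupted.

*Selection.* Given $(Y,\delta,B)$, find the largest integer $j\ge1$ such that

$$\max\left\{|v(Y-2^j\delta)|,\ |v(Y+2^j\delta)|\right\}\ge 8^j/B,$$

and let $y\in\{Y\pm2^j\delta\}$ attain this maximum. If there is no such integer, set $j=0$ and $y=Y$. The selected arm is $a(y)$. Note that $8^j\le B$.

The selection rule thus departs from the estimate $Y$ only to reach a steep arm, and it travels farther for a steeper one.

**THE STEEP POLICY**

**Initialization:** Compute an estimate $Y^0$ as follows.

- If $D\le\kappa$, measure the probe at resolution 1.
- If $\kappa<D$, let $\delta_0$ be the power of two in $[\sqrt\kappa,2\sqrt\kappa)$, and measure $a(0)$ at resolution $\delta_0$ to obtain $Y$. For each power of two $\delta$ from $\delta_0$ down to 2, replace $Y$ by a measurement at resolution $\delta/2$ of the arm selected from $(Y,\delta,\kappa)$. The last estimate is $Y^0$.

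**Description:** Run epochs $B=1,2,4,\ldots$. An epoch with $B<\kappa$ is interrupted after $\lceil L(B)\rceil$ periods. The first epoch with $B\ge\kappa$ continues forever. Each epoch starts from $Y=Y^0$ and runs stages $\delta=1,1/2,1/4,\ldots$:

1) Set $\lambda=\sqrt{\delta/\delta_B}$.
2) If $\lambda>1$ and $v(Y-\lambda\delta)\ne v(Y+\lambda\delta)$, choose the probe; we call this a *probing stage*. Otherwise, choose the arm selected from $(Y,\delta,B)$.
3) Replace $Y$ by a measurement of the chosen arm at resolution $\delta/2$.

**Output:** The arms played during the measurements.

The next two theorems are our main results. They are proved in Sections II-B and II-C.

*Theorem 2.1 (Upper Bound):* There is an absolute constant $c_1$ such that, under Assumption 2.1 and for every $T\ge1$,

$$\mathrm{Risk}(T,\mathrm{STEEP})\le c_1(1+\mathsf E|Z|)\min\{\kappa,D+\Lambda(T)\}+c_1A\,\Phi(T).$$

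If $|Z|\le1$ and the initialization is replaced by $Y^0=0$, then

$$\mathrm{Risk}(T,\mathrm{STEEP})\le c_1(1+A)\,\Phi(T).$$

*Theorem 2.2 (Lower Bound):* Let $Z$ be uniform on $[-1,1]$ and let the errors be standard normal. For all $m,\kappa,D$ as above and every $T\ge1$, there is a finite set of arms satisfying Assumption 2.1 on which every policy $\Psi$ has

$$\mathrm{Risk}(T,\Psi)\ge\Phi(T)/5000.$$

For the uniform prior, the bounds agree up to an absolute constant for all values of $(T,m,\kappa,D)$. When $D$ is bounded, they give the following rates.

| Restriction on the arms | Order of the optimal worst-case risk |
|---|---|
| Slope magnitudes at least $1/\kappa$, with $T\ge 2\kappa^5$ | $\kappa\log T$ |
| At most $m$ arms, arbitrary slopes | $\min\{\sqrt m\,T^{1/4},\,T^{1/3}\}$ |
| Any number of arms, arbitrary slopes | $T^{1/3}$ |

Whatever the intercepts, Theorem 2.1 implies

$$\mathrm{Risk}(T,\mathrm{STEEP})\le c_1\kappa\big(1+\mathsf E|Z|+A\ln(1+\sqrt T)\big).$$

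This is the logarithmic guarantee of [1], under a weaker noise condition and with the optimal dependence on $\kappa=\overline u/\underline u$.

A change of policy is needed to obtain this dependence. The policy GREEDY of [1, Section III] plays in period $t+1$ a best arm for the estimate $Y_t=t^{-1}\sum_{s\le t}(X^s_{J_s}-\eta_{J_s})/u_{J_s}$, where $Y_0=0$. We prove the following in Appendix A.

*Proposition 2.3:* Let $20\le\kappa<\infty$, and consider two arms with means $z$ and $z/\kappa$, under the prior and errors of Theorem 2.2. For $T\ge8\kappa^2$,

$$\mathrm{Risk}(T,\mathrm{GREEDY})\ge\frac{\kappa^2}{200}\ln\frac{T}{8\kappa^2}.$$

Taking $\kappa=\sqrt T/4$ shows that the worst-case risk of GREEDY is linear in $T$, even when no slope is zero.

### A. Properties of the Estimator and the Selection Rule

Throughout Section II, $\lesssim$ hides only absolute constants.

Condition on $Z$ and on the history at the start of a measurement at resolution $\delta$. The block averages are then independent, with mean $Z$ and variance at most $\delta^2$. If their median $Y$ differs from $Z$ by more than $x\delta$, so do six of the averages. Chebyshev's inequality gives

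$$\Pr(|Y-Z|>x\delta\mid Z,\text{history})\le\binom{11}{6}x^{-12}. \tag{3}$$

Define the *error index* $i$ of $Y$ as the least nonnegative integer with $|Y-Z|\le2^i\delta$. Then

$$\Pr(i=k\mid Z)\lesssim2^{-12k}. \tag{4}$$

Here the event $\{i=k\}$ includes the requirement that the measurement is completed. Bound (4) also holds for $Y^0=0$ and $\delta=1$ when $|Z|\le1$. The proof of Theorem 2.1 uses the errors only through (4), so a larger, unknown variance bound would change only $c_1$.

Since $a(y)$ is at least as good as $a(z)$ at the point $y$, we have, as in [1, eq. (2)],

$$\Delta_{a(y)}(z)\le|v(y)-v(z)|\,|y-z|. \tag{5}$$

The next lemma bounds the gap of the selected arm by a deterministic function with a small integral.

*Lemma 2.4:* Fix $\delta>0$ and $B\ge1$. There are nonnegative functions $R_0,R_1,\ldots$ satisfying

$$R_k(z)\le2^{k+2}\delta\min\{1,8^{k+1}/B\},\qquad \int R_k(z)\,dz\le128\cdot32^k\delta^2/B,$$

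with the following property. If selection from $(Y,\delta,B)$ produces $j$ and $y$, and if $k\ge j$ and $|Y-z|\le2^k\delta$, then $\Delta_{a(y)}(z)\le R_k(z)$.

*Proof:* Let $v_k$ be $v$ clipped to the interval $[-8^{k+1}/B,\,8^{k+1}/B]$. With $b=2^{k+1}\delta$, define

$$R_k(z)=b\,[v_k(z+b)-v_k(z-b)].$$

The pointwise bound is immediate. Since $v_k$ is nondecreasing, Fubini's theorem gives

$$\int R_k(z)\,dz=2b^2[v_k(\infty)-v_k(-\infty)]\le4b^2\,8^{k+1}/B,$$

which is the integral bound.

The integer $k+1$ exceeds $j$, so it fails the selection test. By monotonicity, $v=v_k$ on $[Y-b,Y+b]$. This interval contains $y$ and $z$, and $|y-z|\le b$. Now apply (5). ∎

### B. Upper Bound: Proof of Theorem 2.1

We first show that the risk incurred in the first $n$ periods of epoch $B$ is

$$\lesssim(1+\mathsf E|Z|)B+AB\left(1+\ln\left(1+\frac n{L(B)}\right)\right). \tag{6}$$

Stage $\delta$ starts with an estimate at resolution $\delta$, whose error index we denote by $i$. The values of $\lambda$ form a geometric sequence, so the sum of $1/\lambda$ over stages with $\lambda>1$ is at most an absolute constant.

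*Probing stages.* These have $\delta>\delta_B$, so none occurs if $\delta_B=1$. Each lasts at most $55/\delta^2$ periods, with gap at most $D+2|Z|$. If $\delta_B=\sqrt{D/B}$, their total risk is

$$\lesssim(D+\mathsf E|Z|)/\delta_B^2\le(1+\mathsf E|Z|)B.$$

In the remaining case, $\delta_B=Dm/B$ and $m<\infty$. The step function $v$ has fewer than $m$ jumps. Probing requires a jump within $\lambda\delta$ of $Y$, and hence within $2^{i+1}\lambda\delta$ of $Z$. Since $(D+2|z|)p_Z(z)\le3AD$, (4) shows that the risk from probing at stage $\delta$ is

$$\lesssim\frac1{\delta^2}\sum_{k\ge0}2^{-12k}\,AD\,m\,2^k\lambda\delta\lesssim\frac{ADm\lambda}{\delta}=\frac{AB}{\lambda}.$$

These terms sum to $\lesssim AB$.

*Other stages.* Let $N$ count the periods, among the first $n$ of the epoch, that belong to stage $\delta$. Let $j$ and $y$ be produced by the selection rule.

If $j\ge1$ or $B\ge\kappa$, then $|v(y)|\ge8^j/B$, and so $N\le55\cdot64^{-j}B^2/\delta^2$. Otherwise the epoch has finite length, and $N\le2L(B)=2\lambda^4B^2/\delta^2$. Thus we always have

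$$N\lesssim\min\{n,\ \max(1,\lambda^4)B^2/\delta^2\}, \tag{7}$$

and, if $j\ge1$ or $\lambda\le1$,

$$N\lesssim M_j:=\min\{n,\ 64^{-j}B^2/\delta^2\}. \tag{8}$$

Consider the event $\max\{i,j\}=k$. If $\lambda>1$ and $2^k\le\lambda$, then $y$ and $Z$ both lie in $[Y-\lambda\delta,Y+\lambda\delta]$. Since the stage is not probing, $v$ is constant on this interval, and the gap is zero by (5).

For all other $k$, we have $\max(1,\lambda^4)\le16^k$, and Lemma 2.4 bounds the gap by $R_k(Z)$. There are two possibilities.

- If $j=k$, then (8) applies, because $\lambda>1$ forces $k\ge1$. Hence $N\lesssim M_k$.
- If $i=k$, then (7) gives $N\lesssim2^{10k}M_k$. By (4), this case has probability $\lesssim2^{-12k}$ given $Z$.

The event $\max\{i,j\}=k$ therefore contributes

$$\lesssim M_k\,\mathsf E[R_k(Z)]\lesssim AB\,2^{-k}\min\{1,\ 64^kn\delta^2/B^2\}. \tag{9}$$

For a stage with $\lambda>1$, summing (9) over $2^k>\lambda$ gives $\lesssim AB/\lambda$. All such stages together contribute $\lesssim AB$.

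Number the stages with $\lambda\le1$ by $s=0,1,\ldots$. Stage $s$ has $\delta^2/B^2\le4^{-s}/L(B)$. Since $\sum_{s\ge0}\min\{1,4^{-s}x\}\lesssim1+\ln(1+x)$, these stages contribute

$$\lesssim AB\sum_{k\ge0}2^{-k}\big(1+k+\ln(1+n/L(B))\big).$$

This proves (6).

*Summation over epochs.* Write $\Lambda=\Lambda(T)\ge1$. If an epoch $B>1$ begins by period $T$, then $B/2<\kappa$ and $L(B/2)\le T$. By (2), every epoch that begins by period $T$ has $B\le2\min\{\kappa,\Lambda\}$.

For epochs with $B<\kappa$, apply (6) with $n=\lceil L(B)\rceil\le2L(B)$. For the epoch with $B\ge\kappa$, apply it with $n=T$. In that case (2) gives $T/L(B)\le\max\{1,\Lambda/\kappa\}^4$, so

$$\ln(1+T/L(B))\le\ln2+4\ln(1+\Lambda/\kappa).$$

Since $\min\{\kappa,\Lambda\}\le\Phi(T)/\ln2$, the total over all epochs is

$$\lesssim(1+\mathsf E|Z|)\min\{\kappa,\Lambda\}+A\Phi(T). \tag{10}$$

The second assertion of the theorem follows.

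*Initialization.* If $D\le\kappa$, the initialization has risk at most $11(D+2\mathsf E|Z|)$.

If $\kappa<D$, the first measurement lasts at most $22\kappa$ periods, with gap at most $2|Z|$ by (5). A later step with parameter $\delta$ lasts $\lesssim1+64^{-j}\kappa^2/\delta^2$ periods. By Lemma 2.4 with $B=\kappa$ and $k=i+j$, its gap is $\lesssim\min\{2^{i+j}\delta,\,16^{i+j}\delta/\kappa\}$. Since $2^j\le\kappa^{1/3}$, its regret is

$$\lesssim2^i\kappa^{1/3}\delta+16^i\kappa/\delta.$$

By (4), $\mathsf E[16^i]\lesssim1$. Summing over powers of two with $2\le\delta<2\sqrt\kappa$ gives risk $\lesssim\kappa^{5/6}+\kappa$.

In both cases the initialization costs $\lesssim(1+\mathsf E|Z|)\min\{\kappa,D\}$. Adding (10) completes the proof. ∎

### C. Lower Bound: Proof of Theorem 2.2

We use the following two-point bound, which also holds for vector parameters.

*Lemma 2.5:* Let the errors be standard normal. Suppose that two parameter values $z,z'$ and two numbers $\theta,\alpha>0$ satisfy, for every arm $\ell$,

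$$\Delta_\ell(z)+\Delta_\ell(z')\ge\max\left\{\theta,\ \alpha\,(\mu_\ell(z)-\mu_\ell(z'))^2\right\}.$$

Then every policy $\Psi$ has

$$\mathrm{Regret}(z,T,\Psi)+\mathrm{Regret}(z',T,\Psi)\ge\tfrac12\min\{T\theta,\alpha\}.$$

*Proof:* By conditioning on any randomization, we may assume that $\Psi$ is deterministic. Put $I_\ell=(\mu_\ell(z)-\mu_\ell(z'))^2$. Let $\tau$ be the first $t\le T$ with $\sum_{s\le t}I_{J_s}\ge1$, or $T$ if there is none. On every path,

$$\sum_{t\le\tau}\big(\Delta_{J_t}(z)+\Delta_{J_t}(z')\big)\ge\min\{T\theta,\alpha\}. \tag{11}$$

Each arm is chosen before its reward is seen. Hence $\tau-1$ is a stopping time, and the history through that time determines $J_1,\ldots,J_\tau$. Let $P$ and $P'$ be the laws of this history under $z$ and $z'$. By the chain rule, their relative entropy is $\frac12\mathsf E_P\sum_{t<\tau}I_{J_t}\le\frac12$. Pinsker's inequality shows that the measure $\min\{P,P'\}$ has mass at least $1/2$. Integrating (11) against this measure proves the lemma. ∎

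Set $\Lambda=\Lambda(T)$ and $B=\min\{\kappa,\Lambda\}$. Considering $\kappa\ge\Lambda$ and $\kappa<\Lambda$ separately gives

$$\Phi(T)\le B\,(1+\ln(\Lambda/B)). \tag{12}$$

If $B<2$, we use the two arms with means $z$ and $-z$, as in [1]. Lemma 2.5 applies to the pair $\pm x$ with $\theta=2x$ and $\alpha=1/(2x)$. Hence

$$\mathrm{Risk}(T,\Psi)\ge\frac18\int_0^1\min\{Tx,1/x\}\,dx=\frac{1+\ln T}{16}.$$

This suffices, because (12) gives $\Phi(T)\le2+\ln T$.

Now let $B\ge2$, and define

$$n=\min\left\{m-2,\lceil\sqrt{B/D}\rceil\right\},\qquad\gamma=\frac1{nB},\qquad q_i=-1+\frac{2i-1}{2n}\quad(1\le i\le n).$$

Take $n+1$ arms with means

$$\mu_\ell(z)=\frac zB+\gamma\sum_{k=1}^\ell(z-q_k),\qquad\ell=0,\ldots,n.$$

Their slopes lie in $[1/B,2/B]\subset[1/\kappa,1]$. Let $g_0$ be their upper envelope, and add a probe with mean $g_0(0)-D+z$. The probe has gap $D$ at zero and gap at least $D$ on $[-1,0]$. Assumption 2.1 holds.

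The definition of $n$ gives $1/n\ge\delta_B/2$ and $Dn/B\ge\delta_B/3$. Consequently, every $x\in(0,\delta_B/6]$ satisfies

$$x\le\frac1{2n},\qquad x\le\frac{Dn}{2B}.$$

Consider the pair $q_i\pm x$, which lies in $[-1,0]$. An arm $\ell<i$ has gap at least $\gamma x$ at $q_i+x$. An arm $\ell\ge i$ has gap at least $\gamma x$ at $q_i-x$. For all these arms, the squared difference between the two means is at most $16x^2/B^2$. They therefore satisfy the hypothesis of Lemma 2.5 with

$$\theta=\gamma x,\qquad\alpha=\frac{\gamma B^2}{16x}.$$

So does the probe, because $\theta\le1$ and $4x^2\alpha=Bx/(4n)\le D$.

The intervals of radius $1/(2n)$ around the points $q_i$ have disjoint interiors. Integrating over $x$ and summing over $i$, we obtain

$$\mathrm{Risk}(T,\Psi)\ge\frac{n\gamma}{64}\int_0^{\delta_B/6}\min\left\{Tx,\frac{B^2}x\right\}dx=\frac B{64}\int_0^{w/6}\min\{s,1/s\}\,ds,$$

where $w=\sqrt{T/L(B)}\ge\Lambda/B\ge1$ by (2). A change of variables shows that the last integral is at least

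$$\frac1{36}\int_0^w\min\{s,1/s\}\,ds=\frac1{36}\left(\frac12+\ln w\right).$$

By (12), the risk is at least $\Phi(T)/4608$. ∎

### D. A Fixed Instance With Infinitely Many Arms

The instance above does not depend on $T$ once $\Lambda(T)\ge\kappa$, but it does when $\kappa=\infty$. With infinitely many arms, a single instance can have an exponent arbitrarily close to $1/3$ at all horizons.

*Proposition 2.6:* Fix $p\ge1$, and consider arms $y\in[0,1]$ with means $\mu_y(z)=y^pz-\frac p{p+1}y^{p+1}$, under the prior and errors of Theorem 2.2. Assumption 2.1 holds with $m=\kappa=\infty$ and $D=1$. There is $c(p)>0$ such that, for all $T$ and $\Psi$,

$$\mathrm{Risk}(T,\Psi)\ge c(p)\,T^{p/(3p+1)}.$$

*Proof:* For $z\in[0,1]$ we have $\Delta_y(z)=\int_z^yps^{p-1}(s-z)\,ds$. In particular $\Delta_1(0)\le1$, so $y=1$ serves as the probe.

Let $w=T^{-1/(3p+1)}/3$ and $x=w^{(p+1)/2}\le w$. Fix $z\in[w,2w]$, and put $G_y=\Delta_y(z)+\Delta_y(z+x)$. Using the first gap when $y\ge z+x/2$ and the second otherwise, we find

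$$G_y\ge w^{p-1}x^2/8=w^{2p}/8.$$

If $y>8w$, integration over $[y/2,y]$ also gives $G_y\ge y^{p+1}/8\ge y^{2p}/8$. Thus $G_y\ge8^{-2p-1}y^{2p}$ for every $y$.

The squared difference between the two means of arm $y$ is $y^{2p}w^{p+1}$. Lemma 2.5 therefore applies with $\theta=w^{2p}/8$ and $\alpha=8^{-2p-1}w^{-p-1}$. Both $T\theta$ and $\alpha$ equal $w^{-p-1}$ times a positive function of $p$. Integrating over $z\in[w,2w]$ gives the result. ∎

### E. Discounted Rewards

For $\beta\in[1/2,1)$, the discounted risk satisfies

$$\sum_{t\ge1}\beta^t\,\mathsf E[\Delta_{J_t}(Z)]=(1-\beta)\sum_{T\ge1}\beta^T\,\mathrm{Risk}(T,\Psi).$$

Let $T_\beta=\lceil1/(1-\beta)\rceil$. The left side is at least $\beta^{T_\beta}\mathrm{Risk}(T_\beta,\Psi)\ge\mathrm{Risk}(T_\beta,\Psi)/8$. To bound the right side, note that $\Phi(T)\le(1+T/T_\beta)\Phi(T_\beta)$ and that STEEP does not use the horizon. Under the prior and errors of Theorem 2.2, the optimal worst-case discounted risk is therefore of order $\Phi(T_\beta)$.

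## III. Multivariate Uncertainty

We now let $Z\in\Re^d$ and $\mu_\ell(z)=\eta_\ell+u_\ell^\top z$.

*Assumption 3.1:*

a) The errors have mean zero and variance at most one.

b) There are at most $m<\infty$ arms, with $|\eta_\ell|\le\overline\eta$ and $\|u_\ell\|_2\le1$. The vectors $u_\ell$ of some $d$ arms, called probes, form a matrix with smallest singular value at least $\sigma_0>0$.

c) The vector $Z$ lies in $[-1,1]^d$ and has a density bounded by $A$.

A spanning condition like the one in (b) is also used in [8]. In this section and Appendix B, the constants hidden by $\lesssim$ may depend on $d,\overline\eta,\sigma_0$, and $A$.

*Theorem 3.1:* Under Assumption 3.1, there is a policy $\Psi$, using neither the prior density nor the horizon, such that for every $T\ge1$

$$\mathrm{Risk}(T,\Psi)\lesssim\min\{mT^{1/4},\sqrt T\}.$$

Conversely, let $d\ge2$, $m\ge d+2$, and $T\ge1$. There is an instance with $\overline\eta=2$, $\sigma_0=1$, a uniform prior, and standard normal errors on which every policy has risk at least

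$$\frac{\min\{mT^{1/4},\sqrt T\}}{256(d+2)}.$$

The upper bound needs no condition on the gaps, and it covers the usual linear bandit, in which $\eta_\ell=0$. It relies on a procedure that tests a candidate arm before committing to it. We construct this procedure in Appendix B.

*Lemma 3.2:* For every arm $\hat\ell$, horizon $T$, and $h\ge1$, there is a policy $\mathrm{CHECK}(\hat\ell,h)$ whose $T$-period regret at every $z\in[-1,1]^d$ is

$$\lesssim\sqrt T\left(h^{-1/2}+h\,\mathbb 1\{\Delta_{\hat\ell}(z)>0\}\right).$$

### A. Proof of the Upper Bound in Theorem 3.1

It suffices to treat a known horizon. Restarting with horizons $1,2,4,\ldots$ then changes the bound by a constant factor.

Call a ball in the norm $\|\cdot\|_1$ *decided* if one arm is best at all of its points. We claim that, for $b>0$,

$$\Pr(\text{the ball of radius }b\text{ about }Z\text{ is not decided})\le A\,d\,2^d\,mb. \tag{13}$$

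To see this, let $C_\ell$ be the convex set on which arm $\ell$ is best. If $z\in C_\ell$ and the ball about $z$ is not decided, then one of its vertices $z\pm b\mathbf e_k$ lies outside $C_\ell$. Fix $\ell$, $k$, and the sign. On each line parallel to $\mathbf e_k$, such points $z$ form a set of length at most $b$, so their volume within the cube is at most $2^{d-1}b$. Summing over the $2dm$ choices proves (13).

Let $\delta_*$ be the largest power of two not exceeding $T^{-1/4}$. The policy runs stages $\delta=1,1/2,\ldots,\delta_*$, with $\lambda=\sqrt{\delta/\delta_*}$:

1) For each probe, estimate $u_\ell^\top Z$ by the median of 11 fresh averages of $\delta^{-2}$ observations. Solve the resulting linear system for an estimate $Y$ of $Z$.
2) If the ball of radius $\lambda\delta$ about $Y$ is decided, with best arm $\hat\ell$, run $\mathrm{CHECK}(\hat\ell,\lambda^8)$ for the remaining periods.
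3) Otherwise, if $\delta=\delta_*$, run $\mathrm{CHECK}(\hat\ell,1)$ with an arbitrary $\hat\ell$. If $\delta>\delta_*$, go to the next stage.

As in (3), given $Z$ and the earlier stages, the event $\|Y-Z\|_1>x\delta$ has probability $\lesssim x^{-12}$. A stage therefore calls CHECK with a suboptimal candidate with conditional probability $\lesssim\lambda^{-12}$. For the last stage this is trivial, since $\lambda=1$.

Charge to each stage the regret of its probes and of any call that it makes. By Lemma 3.2, the expected charge, given that the stage is reached, is

$$\lesssim\delta^{-2}+\sqrt T\left(\lambda^{-4}+\lambda^8\lambda^{-12}\right)\lesssim\sqrt T\,\lambda^{-4}. \tag{14}$$

A stage $\delta<1$ is reached only if the preceding ball, whose radius is at most $3\lambda\delta$, was not decided. If the preceding estimate had error at most $2^{k+1}\delta$, then the ball of radius $5\cdot2^k\lambda\delta$ about $Z$ is not decided either. By (13), the probability of reaching the stage is

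$$\lesssim\sum_{k\ge0}2^{-12k}\,m\,2^k\lambda\delta\lesssim m\lambda\delta=m\delta_*\lambda^3.$$

This bound is trivially true for $\delta=1$. Since $\lambda\ge1$, the probability is in fact $\lesssim\min\{1,m\delta_*\}\lambda^3$. Multiplying by (14) and summing the geometric sequence $1/\lambda$ gives risk $\lesssim\sqrt T\min\{1,m\delta_*\}$, as required. ∎

### B. Proof of the Lower Bound in Theorem 3.1

Let $\gamma=T^{-1/4}/2$, $n=\min\{m-d-1,\lfloor T^{1/4}\rfloor\}$, and $q_i=-1+(2i-1)/(2n)$. Then $n\gamma\le1/2$. Take the arms

$$\mu_\ell(z)=\frac{z_2}2+\gamma\sum_{k=1}^\ell(z_1-q_k),\qquad\ell=0,\ldots,n,$$

together with $d$ probes having means $z_k-2$. Every probe has gap at least $1/2$ throughout the cube.

For $1\le i\le n$, $x\in[\gamma/2,\gamma]$, $|w_2|\le1/2$, and $|w_3|,\ldots,|w_d|\le1$, consider the points

$$z^\pm=(q_i\pm x,\ w_2\mp2i\gamma x,\ w_3,\ldots,w_d)\in[-1,1]^d.$$

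The shift in the second coordinate hides the change from arm $i$:

$$\mu_\ell(z^+)-\mu_\ell(z^-)=2\gamma x(\ell-i).$$

Since $1/n\ge2x$, comparison with arms $i$ and $i-1$, respectively, gives

$$\Delta_{i-k}(z^+)\ge\gamma\sum_{s=0}^{k-1}\left(x+\frac sn\right)\ge\gamma xk^2,\qquad \Delta_{i+k}(z^-)\ge\gamma\sum_{s=0}^{k}\left(x+\frac sn\right)\ge\gamma x(k+1)^2.$$

The two gaps of arm $\ell$ thus sum to at least $\gamma x\max\{1,(\ell-i)^2\}$. The two gaps of a probe sum to at least 1, and its two means differ by at most $2x$. Lemma 2.5 applies with $\theta=\gamma^2/2$ and $\alpha=1/(4\gamma^2)=\sqrt T$. The regrets at $z^+$ and $z^-$ therefore sum to at least $\sqrt T/16$.

The $2n$ maps $(x,w)\mapsto z^\pm$ preserve volume, and their images overlap only in null sets. Their common domain has volume $2^{d-2}\gamma/2$. Hence

$$\mathrm{Risk}(T,\Psi)\ge2^{-d}\cdot n\cdot\frac{2^{d-2}\gamma}2\cdot\frac{\sqrt T}{16}=\frac{nT^{1/4}}{256}.$$

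The result follows from $n\ge\min\{m,T^{1/4}\}/(d+2)$. ∎

## IV. Discussion and Future Research

The logarithmic bound of [1] is one regime of a general formula. The optimal worst-case risk grows polynomially until $\Lambda(T)$ reaches the slope ratio $\kappa$, and logarithmically afterward. The hardest scalar instances have several nearly flat arms competing to be best, while the only steep arm is costly.

Three questions remain. First, Theorem 2.2 permits at least three arms, and we have not determined the rate when only two are available. Second, our bounds are sharp over classes of arms. A particular finite instance with a flat arm may have much smaller risk, and we have not shown that our policies adapt to it. Third, Theorem 3.1 leaves open the optimal dependence on the dimension.

## Appendix A
## Proof of Proposition 2.3

*Proof:* Condition on $Z=-x$, where $\sqrt{8\kappa^2/T}\le x\le1$, and let $S_t=tY_t$. The steep arm is suboptimal, and playing it gives $S_t$ a normal increment with mean $-x$ and variance 1. The flat arm is played only when $S_t\le0$, and gives a normal increment with mean $-x$ and variance $\kappa^2$.

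Put $\theta=20x/\kappa^2$, so that $\theta\kappa\le1$. Define the convex function

$$f(s)=\begin{cases}e^{\theta s},&s\le0,\\1+\theta s,&s>0.\end{cases}$$

By Jensen's inequality, a play of the steep arm lowers $f(S_t)$ by at most $\theta x$ in conditional expectation.

Let $\xi$ be an increment from the flat arm. For $s\le0$ we have $f(s+\xi)\ge f(s)f(\xi)$. This is an equality when $\xi\le0$, and the tangent inequality at $s$ when $\xi>0$. Moreover, $f(\xi)-1-\theta\xi$ is nonnegative, and it is at least $(\theta\kappa)^2/3$ when $\xi\le-\kappa$. That event has probability at least $0.15$, so

$$\mathsf Ef(\xi)\ge1-\theta x+0.05\,\theta^2\kappa^2=1.$$

A play of the flat arm thus does not lower $f(S_t)$ in conditional expectation. If $N$ counts the plays of the steep arm, then

$$\mathsf Ef(S_T)\ge1-\theta x\,\mathsf EN.$$

On the other hand, $f(s)\le20e^{xs/\kappa^2}$ for all $s$. Every increment is conditionally normal with mean $-x$ and variance at most $\kappa^2$, so

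$$\mathsf Ef(S_T)\le20e^{-Tx^2/(2\kappa^2)}\le20e^{-4}<1/2.$$

It follows that $\mathsf EN\ge\kappa^2/(40x^2)$. Each of these plays costs at least $0.95x$. Integrating over $x$ against the prior density $1/2$ gives risk at least $(0.95\kappa^2/160)\ln(T/(8\kappa^2))$. ∎

## Appendix B
## Proof of Lemma 3.2

*Proof:* All gaps are $\lesssim1$. If $h>\sqrt T$, it is enough to play $\hat\ell$ throughout.

Otherwise, let $\epsilon_k=2^{-k}$ and $h_k=\epsilon_k\sqrt T$, and let $K$ be the last index with $h_K\ge h$. We run phases $k=0,\ldots,K$ with active sets $\mathcal S_k$, where $\mathcal S_0$ contains all arms. For the analysis, we let the phases finish even if they extend beyond period $T$.

In phase $k$, choose among the vectors $\{u_\ell:\ell\in\mathcal S_k\}$ a basis of their span with maximal volume. By Cramer's rule, every active vector has coefficients in $[-1,1]$ in this basis [17]. For each basis arm, estimate $u_\ell^\top z$ by the median of 11 averages of $\lceil\sqrt{h_k}/\epsilon_k^2\rceil$ fresh observations. Extend these estimates linearly and add the known intercepts. Let $\mathcal S_{k+1}$ consist of the active arms whose estimated means are within $2\epsilon_k$ of the largest. After phase $K$, play $\hat\ell$ if it is still active, and any active arm otherwise.

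Let $\xi_k$ be the largest absolute estimation error over $\mathcal S_k$. The argument for (3) gives

$$\Pr(\xi_k>x\epsilon_k)\lesssim x^{-12}h_k^{-3}.$$

Set $\zeta_k=\xi_k\mathbb 1\{\xi_k>\epsilon_k\}$ and $W=2\sum_{k\le K}\zeta_k$. Integrating the tail bound, we get

$$T\,\mathsf EW\lesssim T\sum_{k\le K}\epsilon_kh_k^{-3}\lesssim\sqrt T\,h^{-2}. \tag{15}$$

If $\zeta_k=0$, every best active arm survives phase $k$. In any case the empirical leader survives, so the best active mean falls by at most $2\zeta_k$. Every survivor has mean within $2\epsilon_k+2\xi_k\le4\epsilon_k+2\zeta_k$ of the best mean in $\mathcal S_k$. Consequently,

$$\Delta_\ell(z)\le4\epsilon_k+W\qquad\text{for all }\ell\in\mathcal S_{k+1}. \tag{16}$$

By (15) and (16), the expected regret of the phases within the first $T$ periods is

$$\lesssim\sum_{k\le K}\frac{\sqrt{h_k}}{\epsilon_k}+T\,\mathsf EW=\sqrt T\sum_{k\le K}h_k^{-1/2}+T\,\mathsf EW\lesssim\sqrt{T/h}.$$

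It remains to consider the final arm. Since $\epsilon_K<2h/\sqrt T$, (16) bounds its gap by $8h/\sqrt T+W$. This proves the lemma when $\hat\ell$ is suboptimal.

Suppose that $\hat\ell$ is a best arm. If $W=0$, it survives every phase and the final gap is zero. If $W>0$, then $W>2\epsilon_K$, and (16) bounds the final gap by $3W$. Another application of (15) completes the proof. ∎

## References

[1] A. J. Mersereau, P. Rusmevichientong, and J. N. Tsitsiklis, "A structured multiarmed bandit problem and the greedy policy," *IEEE Trans. Autom. Control*, vol. 54, no. 12, 2009.

[2] O. Atan, C. Tekin, and M. van der Schaar, "Global multi-armed bandits with Hölder continuity," in *Proc. AISTATS*, 2015.

[3] O. Atan, C. Tekin, and M. van der Schaar, "Global bandits," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 12, 2018.

[4] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," in *Proc. Adv. Neural Inform. Processing Syst.*, 2014.

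[5] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," *Oper. Res.*, vol. 66, no. 4, 2018.

[6] A. Slivkins, Y. Xu, and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure," arXiv preprint, 2025.

[7] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Stat.*, vol. 15, no. 3, 1987.

[8] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, vol. 35, no. 2, 2010.

[9] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi, "Finite-time logarithmic Bayes regret upper bounds," in *Proc. Adv. Neural Inform. Processing Syst.*, 2023.

[10] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," in *Proc. Adv. Neural Inform. Processing Syst.*, 2018.

[11] Y. Zhu, J. C. Duchi, and B. Van Roy, "Prior diffusiveness and regret in the linear-Gaussian bandit," arXiv:2601.02022, 2026.

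[12] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[13] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," in *Proc. AISTATS*, 2017.

[14] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, vol. 60, no. 4, 2012.

[15] P. Auer and R. Ortner, "UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, vol. 61, 2010.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2020.

[17] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.
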